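\documentclass[10pt]{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sample}{\textsc{Sample}}
\newcommand{\Prune}{\textsc{Prune}}

\begin{document}

\title{NAPF: A Fully Polynomial Approximation Scheme for the Noah's Ark Problem with Near-Linear Arithmetic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Noah's Ark Problem (NAP), a budget $B$ is spent on raising the survival probabilities of $n$ taxa so as to maximize their expected phylogenetic diversity. The approximation scheme of Hickey, Carmi, Maheshwari and Zeh takes $\Ot(nB^2h^2/\epsilon^2)$ time on a tree of height $h$. It is only pseudopolynomial, and it requires a lower bound on the survival probabilities of conserved taxa. We give NAPF, a deterministic $(1-\epsilon)$-approximation algorithm that uses $\Ot(n/\epsilon^{7/2})$ arithmetic operations for every budget, every rooted tree and all probabilities. To our knowledge it is the first fully polynomial approximation scheme for NAP. The guarantee holds even for the improvement over doing nothing, and the algorithm extends to several projects per taxon and to feature loss along branches. We also obtain the bounds $\Ot(nB^2\sqrt h/\epsilon)$ and $\Ot(nh^{3/2}/\epsilon^3)$ on binary trees, and hence $\Ot(n/\epsilon^3)$ in expectation on Yule--Harding trees.
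\end{abstract}

\section{Introduction}
\subsection{Motivation}

Conservation budgets cover only a fraction of the species at risk, and the choice among these species depends on how biodiversity is measured. Phylogenetic diversity (PD) \cite{faith} values a set of species by the total length of the branches that it spans in an evolutionary tree. Weitzman's Noah's Ark Problem (NAP) \cite{weitzman} adds costs and uncertainty. Paying $c_i$ raises the survival probability of taxon $i$ from $a_i$ to $b_i$, and the aim is to maximize the expected PD of the survivors within a budget $B$. The problem contains Knapsack and is NP-hard.

Hickey, Carmi, Maheshwari and Zeh \cite{napx} gave an algorithm, NAPX, that finds a $(1-\epsilon)$-approximation in time
\[
O\left(\frac{nB^2h^2\left(\log n+\log\frac1\epsilon\right)^2}{\log^2(1-\epsilon)}\right)
\]
on a tree with $n$ leaves and height $h$, provided that every $b_i$ is at least $n^{-O(1)}$. This bound is exponential in the number of digits of the budget, and it is cubic in $n$ on tall trees. They asked whether the dependence on $h$, on $B$, or on both could be removed. We remove both, together with the assumption on the probabilities. Our algorithm uses $\Ot(n/\epsilon^{7/2})$ arithmetic operations, so its dependence on $n$ is optimal up to logarithmic factors.

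\subsection{Definitions}

Let $\mathcal T$ be a rooted binary tree of height $h$ whose $n\ge2$ leaves are the taxa. Each edge $e$ has a length $\lambda(e)\ge0$. The \emph{clade} $\K_e$ consists of $e$ and all edges below it. We add an edge of length $0$ above the root, so that $\mathcal T$ is itself a clade.

We use a model that contains NAP and two of its extensions. Taxon $i$ has an initial survival probability $a_i$ and a list of \emph{projects} $(c,p)$. Funding such a project costs $c$ and raises the survival probability to $p$. Costs and the budget are integers. Useless and unaffordable projects can be deleted, and free ones can be absorbed into $a_i$, so we assume $1\le c\le B$ and $a_i<p\le1$. A \emph{plan} $S$ is a set of projects, at most one per taxon, and $c(S)$ is its total cost. Let $m$ be the number of taxa plus the number of projects.

Each edge also has a \emph{retention probability} $\theta(e)\in[0,1]$, the chance that a feature is passed along it. Given a plan, let $P_e$ be the survival probability of the taxon below $e$ if $e$ is pendant. If $e$ has child edges $l$ and $r$, let
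\begin{equation}\label{eq:P}
P_e=1-(1-\theta(l)P_l)(1-\theta(r)P_r).
\end{equation}
The problem is to maximize
\[
\mathbb E(PD|S)=\sum_e\lambda(e)P_e\qquad\text{subject to}\qquad c(S)\le B.
\]
NAP is the case of at most one project per taxon and $\theta\equiv1$, and then $m\le2n$. If features are lost at rate $\rho$, a branch of duration $y$ has $\theta=\exp(-\rho y)$ and $\lambda=(1-\theta)/\rho$. We take $\lambda$, $\theta$ and all probabilities to be rational input numbers. A non-binary tree can be made binary by inserting edges with $\lambda=0$ and $\theta=1$.

The \emph{gain} of $S$ is $g(S)=\mathbb E(PD|S)-\mathbb E(PD|\emptyset)$, and $\OPT$ is the largest gain of a plan of cost at most $B$. We will find such a plan with $g(S)\ge(1-\epsilon)\OPT$. Since $\mathbb E(PD|\emptyset)\ge0$, this plan also approximates the optimal expected PD within $1-\epsilon$. We assume $\epsilon\le1/2$.

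As in \cite{napx,ks}, running times count arithmetic operations and comparisons at unit cost. The notation $\Ot$ hides only powers of $\log(m/\epsilon)$.

\subsection{Related Work}

With unit costs, $a_i=0$ and $b_i=1$, a greedy algorithm is optimal \cite{steel,pg05}. Hartmann and Steel \cite{hs} found further greedy cases. Pardi and Goldman \cite{pg07} solved the case $b_i=1$ in $O(nB^2)$ time by dynamic programming over clades. NAPX adds a rounded survival probability to their table, and it was later extended to feature loss \cite{napl}, again in pseudopolynomial time.

The version with several projects per taxon was studied by Billionnet \cite{billionnet}, and its parameterized complexity by Komusiewicz and Schestag \cite{ks}. Van Iersel et al.\ \cite{iersel} proved NAP NP-hard even with unit costs, which confirms a conjecture of \cite{napx}. For NAP with budgets written in binary, the best earlier polynomial-time ratio that we know of is $1-1/\mathrm e$, which follows from submodularity \cite{sviridenko,bs}.

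Several of our tools are standard. Rounding values while keeping costs exact is the usual method for Knapsack \cite{ik}; see \cite{herzel} for a multiobjective treatment. Our decomposition of the tree is the one used in tree contraction and top trees \cite{mr,top}. Describing the solutions for a clade by an envelope of linear functions of one outside parameter has precedents in exact algorithms; see Pardi's thesis \cite{pardi} and, for another selection problem, \cite{matsen}. That a convex function of $d$ variables can be approximated within $\epsilon$ by about $\epsilon^{-d/2}$ linear pieces goes back to Dudley \cite{dudley}. Adaptive constructions of convex approximations include the sandwich algorithm \cite{rote} and algorithms for convex Pareto sets \cite{dy}.

The running time rests on two further observations. First, when approximate solutions for two pieces of the tree are combined, the ratio is the worse of the two ratios and not their product (Lemma~\ref{lem:join}). Second, adaptive sampling can be done for all budgets at once with few evaluations, because the convex functions involved increase with the budget (Lemma~\ref{lem:size}).

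\section{NAPF Algorithm}

\subsection{Description}

This section presents NAPF, which finds a $(1-\epsilon)$-approximation in $\Ot(m+n/\epsilon^{7/2})$ time. It cuts the tree recursively into parts, using $O(\log n)$ levels. The rest of the tree affects a part through only two numbers. For each part, the algorithm keeps a small family of plans that contains a good plan for every budget and every value of these numbers.

\paragraph{Parts.}
If $f$ lies strictly below $e$, the \emph{segment} $\K_{e,f}$ consists of the edges of $\K_e$ that are not in $\K_f$. It is \emph{short} if $f$ is a child of $e$, and \emph{long} otherwise. Clades and segments are called \emph{parts}. We write $|C|$ for the number of taxa in a part $C$. A plan \emph{on} $C$ funds only these taxa.

A \emph{decomposition} is a tree of parts, with $\mathcal T$ at its root, that obeys three rules.
\begin{itemize}
\item A clade with one taxon has no children.
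\item A short segment $\K_{e,f}$ has the single child $\K_l$, where $l$ is the sibling of $f$.
\item Every other part is \emph{cut} at an edge $x$ into an upper part $U=\K_{e,x}$ and a lower part $A$. For a clade $\K_e$, the edge $x$ is strictly below $e$ and $A=\K_x$. For a segment $\K_{e,f}$, it is strictly between $e$ and $f$ and $A=\K_{x,f}$.
\end{itemize}
There are $n-1$ cuts, and the child of a short segment is a clade, so there are $O(n)$ parts.

\paragraph{Contexts.}
The contribution of the edges outside $\K_e$ to the objective is an affine function of $P_e$. Its slope $\mu_e$ is $0$ for the root edge. By (\ref{eq:P}), if $e$ has children $l$ and $r$, then
\begin{equation}\label{eq:mu}
\mu_l=(\lambda(e)+\mu_e)\,\theta(l)\,(1-\theta(r)P_r).
\end{equation}
For a part $C$ with top edge $e$, let $\bar\mu$ be the value of $\mu_e$ under the empty plan. If $C=\K_{e,f}$, let $\bar q$ be the value of $1-P_f$ under the empty plan. If $C$ is a clade, let $\bar q=0$. A \emph{context} of $C$ is a pair $(q,\mu)\in[0,\bar q]\times[0,\bar\mu]$.

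A context turns $C$ into an instance of its own. Take $\K_e$ and add $\mu$ to the length of $e$. If $C=\K_{e,f}$, also give $f$ length $0$ and replace everything below it by one artificial leaf with survival probability $1-q$. Let $\gamma_S(q,\mu)$ be the gain of a plan $S$ on $C$ in this instance. We add a superscript when the part is not clear.

Let $G$ be the largest gain $g$ of a single project, so that $G\le\OPT$. A project $(c,p)$ for taxon $i$ with pendant edge $e$ has gain $(p-a_i)(\lambda(e)+\mu_e)$, with $\mu_e$ taken under the empty plan. Hence $G$ can be found in $O(m)$ time. If there is no project, or if $G=0$, the empty plan is optimal by Lemma~\ref{lem:gain}(iii). Otherwise put $\tau=G/n$ and define the \emph{score}
\[
s_S(q,\mu)=\gamma_S(q,\mu)+|C|\tau .
\]
Let $\F$ and $\Y$ be families of plans on $C$, and let $0<\beta\le1$. We say that $\F$ \emph{$\beta$-represents} $\Y$ at $(q,\mu)$ if for every $S\in\Y$ with $c(S)\le B$ there is an $S'\in\F$ with
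\[
c(S')\le c(S)\qquad\text{and}\qquad s_{S'}(q,\mu)\ge\beta\,s_S(q,\mu).
\]
Ratios multiply when representations are chained. All families computed below contain the empty plan, which is the only plan of cost $0$.

A plan is stored with its cost, with pointers to the plans from which it was formed, and with two affine functions of $q$: the probability $P_e$ of the top edge and the contribution of the edges of $C$. Joining two plans across a cut and evaluating a score then take constant time.

\paragraph{The grid.}
Given $0<\delta\le1/2$, let $\alpha=1-\delta$, and let $t\ge4$ be the least power of two with $\alpha^t\le\delta/n^2$. Thus $t=O(\delta^{-1}\log(n/\delta))$. The \emph{grid values} of $q$ and $\mu$ are $\bar q\alpha^i$ and $\bar\mu\alpha^j$ for $i,j\in\{0,\dots,t\}$. We write $q^+$ for the smallest grid value that is at least $q$.

We use the grid in dimension $d=1$ or $d=2$. For $d=2$, the point $z=(i,j)$ stands for $(\bar q\alpha^i,\bar\mu\alpha^j)$. For $d=1$, the value of $q$ is fixed and $z=j$ stands for $(q,\bar\mu\alpha^j)$. Put
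\[
\phi_S(z)=\log_{1/\alpha}\bigl(s_S(z)/\tau\bigr).
\]
The algorithm only compares $\phi_S(z)$ with integers, so it never computes a logarithm.

\paragraph{Sampling.}
The procedure \Sample\ selects a few plans from a family $\Y$ that may be too large to list. It accesses $\Y$ through a \emph{$k$-oracle}, where $k\ge0$ is a constant integer. Given $z\in\{0,\dots,t\}^d$ and an integer $v\ge0$, the oracle either returns a plan $S\in\Y$ with $\phi_S(z)\ge v$ or fails. Let $c(z,v)$ be the cost of the returned plan, or $\infty$ on failure. We require:
\begin{itemize}
\item[(O1)] $c(z,0)=0$, and $c(z,v)$ is nondecreasing in $v$;
\item[(O2)] if $S\in\Y$, $c(S)\le B$ and $\phi_S(z)\ge v+k$, then $c(z,v)\le c(S)$.
\end{itemize}
Let $v_b(z)=\max\{v:c(z,v)\le b\}$. To \emph{probe} $z$ with budget $b$, we find $v=v_b(z)$ by binary search and store a \emph{record} $(z,v)$. The record holds the oracle's plan for $(z,v)$ and the interval $[c(z,v),c(z,v+1))$ of budgets that give this answer. A later probe of $z$ with a budget in this interval reuses the record and does not call the oracle.

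A \emph{round} with budget $b$ visits the cube $[0,t]^d$. A visit to a cube $Q$ of side $\sigma$ has three steps.
\begin{enumerate}
\item Probe the $3^d$ points of $Q$ whose coordinates are multiples of $\sigma/2$. Let $S$ be the plan obtained at the centre.
\item Stop if $\sigma=2$, or if $\phi_S(z)\ge v_b(z)-(4k+36)$ at every corner $z$ of $Q$.
\item Otherwise \emph{split} $Q$ into $2^d$ cubes of side $\sigma/2$ and visit each of them.
\end{enumerate}
The first round has $b=0$. The next budget is the smallest right endpoint among the intervals of the records just used. A round for any skipped budget would be identical to the last round that was run. Once the budget exceeds $B$, \Sample\ returns the plans in all its records. Each of them costs at most $B$.

If $\Y$ is listed explicitly and $q$ is fixed, the scores are lines in $\mu$. Sort $\Y$ by cost, build a balanced binary tree on this order, and store at each node the upper envelope of the lines below it. This \emph{envelope tree} is built by merging in $\Ot(|\Y|)$ time. One descent finds a cheapest plan whose score at a given $\mu$ reaches a given threshold, in $O(\log^2|\Y|)$ time. This provides a $0$-oracle for $d=1$. We write $\Prune(\Y,q)$ for the output of \Sample\ with this oracle.

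\paragraph{The dynamic program.}
NAPF takes a decomposition with $L=O(\log n)$ levels (Lemma~\ref{lem:dec}) and sets $\delta=\epsilon/(500L)$. It computes a family $\F_C$ for each part, from the bottom up. For a cut, $\F_A\times\F_U$ denotes the family of all $S\cup R$ with $S\in\F_A$ and $R\in\F_U$.
\begin{enumerate}
\item[(a)] If $C$ is a clade with one taxon, then $\F_C=\Prune(\Y,0)$, where $\Y$ consists of all plans on $C$.
\item[(b)] If $C$ is a short segment, then $\F_C$ is the family of its child.
\item[(c)] If $C$ is any other clade, then $\F_C=\Prune(\F_A\times\F_U,0)$.
\item[(d)] If $C$ is a long segment, then $\F_C$ is the output of \Sample\ with $d=2$, $\Y=\F_A\times\F_U$ and the following oracle.
\end{enumerate}

First compute $T_A(q)=\Prune(\F_A,q)$ for every grid value $q$ of $A$, and $T_U(q')=\Prune(\F_U,q')$ for every grid value $q'$ of $U$. Build the envelope tree of each $T_U(q')$. Now let $z$ stand for $(q,\mu)$, and note that $q$ is a grid value of $A$. For a plan $S$ on $A$, let $q_S$ be the value of $1-P_x$ determined by $S$ and $q$, where $x$ is the cut edge. For $S\in T_A(q)$ and $R\in T_U(q_S^+)$, estimate the score of $S\cup R$ by
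\begin{equation}\label{eq:est}
\tilde s(S,R)=\gamma^C_S(q,\mu)+|A|\tau+\alpha\,s^U_R(q_S^+,\mu).
\end{equation}
For $v=0$ the oracle returns the empty plan. For $v\ge1$ it returns a cheapest such union with $\tilde s(S,R)\ge\tau\alpha^{-v}$, and it fails if there is none. This takes one query to an envelope tree for each $S\in T_A(q)$.

Finally, NAPF returns a plan of largest gain in $\F_{\mathcal T}$.

\subsection{Approximation Ratio}

We first describe the gain functions and show how representations combine. We then bound the error and the size of the output of \Sample.

\begin{lemma}\label{lem:gain}
The following hold for plans on a part $C$, at every context of $C$.
\begin{enumerate}
\item[(i)] $\gamma_S(q,\mu)=\kappa_0+\kappa_1q+\kappa_2\mu+\kappa_3q\mu$, with nonnegative coefficients that do not depend on the context.
\item[(ii)] If $S$ and $R$ fund disjoint sets of taxa, then $\gamma_{S\cup R}\le\gamma_S+\gamma_R$.
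\item[(iii)] $\gamma_S(q,\mu)\le g(S)\le nG$.
\item[(iv)] Rounding one coordinate of the context up to the nearest grid value multiplies $s_S$ by a factor between $1$ and $1/\alpha$.
\item[(v)] Extended to $\mathbb R^d$ by the formula in (i), $\phi_S$ is convex and $1$-Lipschitz in each coordinate. On $[0,t]^d$ its values lie in $[0,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Declare each edge $x$ open, independently, with probability $\theta(x)$. By (\ref{eq:P}), $1-P_x$ is the expected product of the extinction probabilities of the leaves that can be reached from the lower end of $x$ by descending along open edges. Fix $x$ and the set of open edges. A plan lowers this product by a nonnegative constant, multiplied by $q$ if the artificial leaf is reached. The number $\mu$ occurs only in the length of the top edge. Taking expectations and summing over the edges gives (i).

For (ii), let $y$ and $w$ be the factors of this product that belong to the taxa funded by $S$ and by $R$, respectively. Funding lowers them to $y'\le y$ and $w'\le w$. The claim follows from $yw-y'w'\le(y-y')w+y(w-w')$.

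By (i) and the definitions of $\bar q$ and $\bar\mu$, we have $\gamma_S(q,\mu)\le\gamma_S(\bar q,\bar\mu)=g(S)$. Applying (ii) to the whole tree gives $g(S)\le nG$. This proves (iii).

For (iv), there is nothing to prove if the range of the coordinate is $\{0\}$. Otherwise scale it to $y\in[0,1]$. The score is $u+wy$ with $u\ge\tau$ and $0\le w\le nG$. Let $y^+$ be the rounded value. If $y\ge\alpha y^+$, then $u+wy\ge\alpha(u+wy^+)$. If not, then $y^+=\alpha^t$, and
\[
w(y^+-y)\le nG\alpha^t\le\delta\tau\le\delta(u+wy^+),
\]
which gives the same inequality.

Finally, $s_S/\tau$ is a nonnegative combination of $1$, $\alpha^i$, $\alpha^j$ and $\alpha^{i+j}$. Its logarithm to base $1/\alpha$ is therefore convex and has partial derivatives in $[-1,0]$. On $[0,t]^d$ we have $1\le s_S/\tau\le n(n+1)\le n^2/\delta\le\alpha^{-t}$. This proves (v).\qed
\end{proof}

\begin{lemma}\label{lem:join}
Let $C$ be cut into $A$ and $U$, and let $(q,\mu)$ be a context of $C$. For every plan $S$ on $A$, the pair $(q_S,\mu)$ is a context of $U$. Suppose that $\mathcal A'$ $\beta$-represents $\mathcal A$ at all contexts of $A$ with first coordinate $q$. Suppose also that, for each $S\in\mathcal A'$, a family $\mathcal U_S$ $\beta$-represents $\mathcal U$ at $(q_S,\mu)$. Then
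\[
\{S\cup R:S\in\mathcal A',\ R\in\mathcal U_S\}
\]
$\beta$-represents $\mathcal A\times\mathcal U$ at $(q,\mu)$.
\end{lemma}
\begin{proof}
Let $x$ be the cut edge, and write $\Gamma(S,R)=\gamma^C_{S\cup R}(q,\mu)$. Funding projects and lowering $q$ from $\bar q$ can only raise $P_x$. Hence $(q_S,\mu)$ is a context of $U$, and
\begin{equation}\label{eq:upper}
\Gamma(S,R)-\Gamma(S,\emptyset)=\gamma^U_R(q_S,\mu).
\end{equation}
For fixed $R$, apply (\ref{eq:mu}) along the path from the top edge to $x$, starting with the value $\mu$. Call the result $\mu_R$. We have $\mu\le\bar\mu$, and $R$ can only raise the probabilities of the edges beside the path. Hence $(q,\mu_R)$ is a context of $A$, and
\begin{equation}\label{eq:lower}
\Gamma(S,R)-\Gamma(\emptyset,R)=\gamma^A_S(q,\mu_R).
\end{equation}

Let $S\in\mathcal A$ and $R\in\mathcal U$ have total cost at most $B$. Choose $S'\in\mathcal A'$ to represent $S$ at $(q,\mu_R)$. By (\ref{eq:lower}),
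\[
\Gamma(S',R)\ge\beta\,\Gamma(S,R)+(1-\beta)\bigl(\Gamma(\emptyset,R)-|A|\tau\bigr).
\]
Next choose $R'\in\mathcal U_{S'}$ to represent $R$ at $(q_{S'},\mu)$. By (\ref{eq:upper}) and Lemma~\ref{lem:gain}(ii),
\begin{align*}
\Gamma(S',R')&\ge\Gamma(S',R)-(1-\beta)\bigl(\Gamma(S',R)-\Gamma(S',\emptyset)+|U|\tau\bigr)\\
&\ge\Gamma(S',R)-(1-\beta)\bigl(\Gamma(\emptyset,R)+|U|\tau\bigr).
\end{align*}
When these bounds are combined, the terms $\Gamma(\emptyset,R)$ cancel. We obtain
\[
\Gamma(S',R')+|C|\tau\ge\beta\bigl(\Gamma(S,R)+|C|\tau\bigr).
\]
Neither replacement increases the cost.\qed
\end{proof}

To analyse \Sample, define for each integer $0\le b\le B$ the function
\[
H_b(z)=\max\{\phi_S(z):S\in\Y,\ c(S)\le b\}.
\]
It has the properties listed in Lemma~\ref{lem:gain}(v), and it is nondecreasing in $b$. At grid points, the oracle conditions give
\begin{equation}\label{eq:v}
\lfloor H_b(z)\rfloor-k\le v_b(z)\le H_b(z).
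\end{equation}

\begin{lemma}\label{lem:error}
With a $k$-oracle, the output of \Sample\ $\alpha^{5k+37+d}$-represents $\Y$. This holds at all contexts if $d=2$, and at all contexts with the given $q$ if $d=1$. In particular, \Prune\ has ratio $\alpha^{38}$.
\end{lemma}
\begin{proof}
Let $S^*\in\Y$ have cost $b\le B$. The round for $b$, whether run or skipped, uses only stored records, and their plans cost at most $b$. Every grid point $z$ lies in a cube $Q$ at which this round stops.

If $Q$ has side $2$, then $z$ is probed. By (\ref{eq:v}), its plan $S$ satisfies $\phi_S(z)\ge\phi_{S^*}(z)-k-1$. Otherwise let $S$ be the plan at the centre of $Q$. The stopping rule and (\ref{eq:v}) give
\[
s_S-\alpha^{5k+37}s_{S^*}\ge0
\]
at all corners of $Q$. The contexts that correspond to $Q$ form an interval or an axis-parallel rectangle, and the left side is affine in each of $q$ and $\mu$. The inequality therefore holds throughout $Q$, and in particular at $z$.

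By Lemma~\ref{lem:gain}(iv), passing from grid points to arbitrary contexts loses one factor $\alpha$ per dimension.\qed
\end{proof}

The next lemma is the main step in the bound on the running time. Cubes are split only where $H_b$ is strongly curved, and the proof shows that an increasing family of convex functions cannot rise by much at such places.

\begin{lemma}\label{lem:size}
Let $w_1=\sqrt t$ and $w_2=t\log t$. \Sample\ creates $O(w_d\min\{B,t\})$ records, using $O(\log t)$ oracle calls for each. Its other work takes $O(w_d\min\{B,tw_d\}\log t)$ time.
\end{lemma}
\begin{proof}
Fix $\sigma\in\{4,8,\dots,t\}$. Let $Z$ be the set of points of $[0,t]^d$ whose coordinates are multiples of $\sigma/4$, so that $|Z|=O((t/\sigma)^d)$. Define
\[
D_b(z)=2^{-d}\sum_{u\in\{-1,1\}^d}\bigl(H_b(z+\sigma u)-H_b(z)\bigr).
\]
Convexity gives $D_b(z)\ge0$. Call $z\in Z$ \emph{active} at $b$ if $D_b(z)\ge2$.

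\smallskip\noindent\emph{Step 1: if the round for $b$ splits a cube $Q$ of side $\sigma$, then every $z\in Z\cap Q$ is active at $b$.}
Let $o$ be the centre of $Q$ and $S$ its plan. The function $H_b-\phi_S$ is nonnegative and exceeds $4k+36$ at some corner. Its average over the at most four corners therefore exceeds $k+9$. By convexity and (\ref{eq:v}), the average of $\phi_S$ over the corners is at least $\phi_S(o)\ge H_b(o)-k-1$. So the average of $H_b$ over the corners exceeds $H_b(o)+8$.

Subtract from $H_b$ an affine function that supports it at $z$. The result $\psi$ is convex and nonnegative, and $\psi(z)=0$. Its average over the corners of $Q$ exceeds $\psi(o)+8\ge8$. Since $Q\subseteq z+[-\sigma,\sigma]^d$, convexity gives $\psi>8$ at some corner of this larger cube. As $D_b(z)$ is the average of $\psi$ over the corners of the larger cube, it exceeds $2$.

The points probed in step 1 of the visits to the children of $Q$ all lie in $Z\cap Q$. Thus, apart from the $3^d$ points of the initial cube, every probed point is active for some $\sigma$.

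\smallskip\noindent\emph{Step 2: a round makes $O(w_d)$ probes.}
Consider the ordered pairs $(z,z')$ with $z\in Z$ and $z'=z+\sigma u$, where $u\in\{-1,1\}^d$. Call a pair \emph{inner} if $z'\in Z$, and \emph{outer} otherwise. The reverse of an inner pair is inner, and there are $O((t/\sigma)^{d-1})$ outer pairs. For every pair,
\begin{equation}\label{eq:lip}
|H_b(z')-H_b(z)|\le2\sigma.
\end{equation}
In $\sum_{z\in Z}D_b(z)$ the inner pairs cancel, so this sum is $O(\sigma(t/\sigma)^{d-1})$. The number of active points is therefore
\[
O\bigl(\min\{(t/\sigma)^d,\ \sigma(t/\sigma)^{d-1}\}\bigr).
\]
This also bounds the number of split cubes of side $\sigma$, since their centres are distinct and active. Summing over $\sigma$ gives $O(\sqrt t)$ for $d=1$ and $O(t\log t)$ for $d=2$.

\smallskip\noindent\emph{Step 3: all rounds together create $O(tw_d)$ records.}
Again fix $\sigma$. Let $N(z)$ be the number of distinct values of $\lfloor H_b(z)\rfloor$ over the integer budgets at which $z$ is active. By (\ref{eq:v}), these budgets give rise to at most $(k+1)N(z)$ records at $z$. Clearly $N(z)\le t+1$.

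For a second bound, extend $H_b$ to real $b\in[0,B]$ by linear interpolation between consecutive integers. This preserves monotonicity in $b$, the inequality $D_b\ge0$, and (\ref{eq:lip}). Put
\[
I(z)=\int_0^B D_b(z)\,\partial_bH_b(z)\,db .
\]
Choose integer budgets $b_1<\dots<b_{N(z)}$ at which $z$ is active and the values $\lfloor H_b(z)\rfloor$ are distinct. Between $b_i$ and $b_{i+2}$, the value $H_b(z)$ rises by at least $1$. During the first unit of this rise we have $D_b(z)\ge1$, because $D_{b_i}(z)\ge2$ and the values at the other points do not decrease. So $[b_i,b_{i+2}]$ contributes at least $1$ to $I(z)$. Taking $i=1,3,5,\dots$ gives
\[
N(z)\le2I(z)+2 .
\]

Now expand the sum of these integrals over the pairs:
\[
\sum_{z\in Z}I(z)=2^{-d}\sum_{(z,z')}\int_0^B\bigl(H_b(z')-H_b(z)\bigr)\,\partial_bH_b(z)\,db .
\]
The integrals for an inner pair and its reverse add up to
\[
-\tfrac12\Bigl[\bigl(H_b(z')-H_b(z)\bigr)^2\Bigr]_{b=0}^{b=B}\le2\sigma^2 .
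\]
The integral for an outer pair is at most $2\sigma t$, by (\ref{eq:lip}) and $0\le H_b(z)\le t$. Hence $\sum_zI(z)=O(\sigma^2(t/\sigma)^d)$. Together with $N(z)\le t+1$, this yields
\[
\sum_{z\in Z}N(z)=O\bigl((t/\sigma)^d\min\{t,\sigma^2\}\bigr).
\]
Summing over $\sigma$ gives $O(t^{3/2})$ for $d=1$ and $O(t^2\log t)$ for $d=2$. The points of the initial cube add $O(t)$ records.

\smallskip
To finish, note that there are at most $B+1$ rounds, so Step 2 also bounds the number of records by $O(Bw_d)$. In each round, a record whose interval ends first is used for the last time. There are thus no more rounds than records, and so $O(\min\{B,tw_d\})$ rounds. Keeping the records in a balanced search tree, each probe takes $O(\log t)$ time apart from its oracle calls. Since $0\le v_b(z)\le t$, a new record needs $O(\log t)$ calls.\qed
\end{proof}

In particular, $\Prune(\Y,q)$ returns $O(\sqrt t\min\{B,t\})$ plans and takes time
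\begin{equation}\label{eq:prune}
\Ot\bigl(|\Y|+\sqrt t\min\{B,t^{3/2}\}\bigr).
\end{equation}
The last ingredient is the standard balanced decomposition, whose proof we include for completeness.

\begin{lemma}\label{lem:dec}
A decomposition with $O(\log n)$ levels can be found in $O(n\log n)$ time.
\end{lemma}
\begin{proof}
In a clade with $N\ge2$ taxa, descend from the top edge, always to a child with the most taxa. Cut at the first edge with at most $2N/3$ taxa below it. This edge has more than $N/3$ taxa below it, so both parts have at most $2N/3$.

A long segment with $N$ taxa is a chain of short segments. Choose one of them so that at most $N/2$ taxa lie on each side of it in the chain, and isolate it with at most two cuts. Its child is a clade, which has one taxon or is cut as above. Treat all remaining parts recursively.

Along any path of the decomposition, the number of taxa falls by a factor $2/3$ within a constant number of levels. Once the clade sizes are known, a part $C$ is handled in $O(|C|)$ time.\qed
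\end{proof}

\begin{theorem}\label{thm:main}
NAPF returns a plan of cost at most $B$ and gain at least $(1-\epsilon)\OPT$ using
\[
\Ot\bigl(m+n/\epsilon^{7/2}\bigr)
\]
arithmetic operations and comparisons. For NAP this is $\Ot(n/\epsilon^{7/2})$. Its bit complexity is polynomial in the input length and $1/\epsilon$.
\end{theorem}
\begin{proof}
We first check that case (d) uses a $40$-oracle. By (\ref{eq:upper}),
\[
s^C_{S\cup R}(q,\mu)=\gamma^C_S(q,\mu)+|A|\tau+s^U_R(q_S,\mu).
\]
Comparing this with (\ref{eq:est}) and using Lemma~\ref{lem:gain}(iv), we get
\begin{equation}\label{eq:sand}
\alpha\,s^C_{S\cup R}(q,\mu)\le\tilde s(S,R)\le s^C_{S\cup R}(q,\mu).
\end{equation}
So every returned plan has $\phi\ge v$ at $z$, and (O1) holds by construction. By Lemmas~\ref{lem:error} and~\ref{lem:gain}(iv), $T_A(q)$ $\alpha^{39}$-represents $\F_A$ at all contexts with first coordinate $q$, and $T_U(q_S^+)$ $\alpha^{39}$-represents $\F_U$ at $(q_S,\mu)$. By Lemma~\ref{lem:join}, the unions searched by the oracle $\alpha^{39}$-represent $\F_A\times\F_U$ at $(q,\mu)$. With (\ref{eq:sand}), this gives (O2) for $k=40$. Lemma~\ref{lem:error} now shows that case (d) represents $\F_A\times\F_U$ with ratio $\alpha^{239}$.

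Next, suppose that the decomposition has $j$ levels at and below $C$. We claim that $\F_C$ $\alpha^{239j}$-represents the family of all plans on $C$ at every context, and we use induction on $j$. Case (a) is Lemma~\ref{lem:error}. In case (b), the score of a plan on $\K_{e,f}$ at $(q,\mu)$ equals its score on $\K_l$ at $(0,\mu')$, where
\[
\mu'=(\lambda(e)+\mu)\,\theta(l)\,\bigl(1-\theta(f)(1-q)\bigr).
\]
By (\ref{eq:mu}) this is a context of $\K_l$, so nothing is lost. In cases (c) and (d), the induction hypothesis and Lemma~\ref{lem:join} show that $\F_A\times\F_U$ has ratio $\alpha^{239(j-1)}$. Selecting $\F_C$ from it loses at most a further factor $\alpha^{239}$. This proves the claim.

At the root, the score is $g(S)+G$, and $\alpha^{239L}\ge1-\epsilon/2$. Since $G\le\OPT$, the returned plan satisfies
\[
g(S)\ge(1-\epsilon/2)(\OPT+G)-G\ge(1-\epsilon)\OPT .
\]

We turn to the running time. By Lemma~\ref{lem:size}, every output of \Prune\ has $O(t^{3/2})$ plans, and the family of every segment has $\Ot(t^2)$ plans. By (\ref{eq:prune}), case (a) takes $\Ot(m+nt^2)$ time in total. Case (b) takes $O(t^{3/2})$ time per part. Case (c) lists and prunes $\Ot(t^{7/2})$ plans.

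In case (d), the $2(t+1)$ calls to \Prune\ and the envelope trees take $\Ot(t^3)$ time. \Sample\ then makes $\Ot(t^2)$ oracle calls, each taking $\Ot(t^{3/2})$ time, and it does $\Ot(t^3)$ other work. There are $O(n)$ parts, and $t=O(\epsilon^{-1}\log n\log(n/\epsilon))$. The stated bound follows.

For the bit complexity, we may assume that $1/\epsilon$ is an integer. The coefficients stored with a plan are exact values given by (\ref{eq:P}) and the objective. They are integer polynomials of degree at most one in each input number, and so they have polynomial bit length. The same holds for $\bar q$, $\bar\mu$ and $G$. Scores, thresholds and envelope breakpoints are obtained from these numbers and from powers $\alpha^i$ with $|i|=O(t)$ by a constant number of operations.\qed
\end{proof}

\subsection{Expected Running Time}

Long segments serve only to make the decomposition shallow. When the tree is already shallow, or the budget is small, avoiding them gives a better dependence on $\epsilon$.

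\begin{theorem}\label{thm:height}
On a binary tree of height $h$, a plan of cost at most $B$ and gain at least $(1-\epsilon)\OPT$ can be found using
\[
\Ot\left(m+n\min\left\{\frac{B^2\sqrt h}{\epsilon},\ \frac{h^{3/2}}{\epsilon^3}\right\}\right)
\]
arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
Cut every clade with more than one taxon at a child of its top edge with the most taxa. All segments are then short. A path down the decomposition meets at most $h+1$ clades. It meets at most $\log_2n$ segments, since each segment has at most half the taxa of its parent.

Run cases (a) and (c) with parameter $\delta_1=\epsilon/(152(h+1))$. In case (b), first prune the family of the child clade once more, with parameter $\delta_2=\epsilon/(152\lceil\log_2n\rceil)$. Scores do not depend on the parameter, and at each cut Lemma~\ref{lem:join} applies with the smaller of the two ratios. The ratio at the root is therefore at least
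\[
(1-\delta_1)^{38(h+1)}(1-\delta_2)^{38\lceil\log_2n\rceil}\ge1-\epsilon/2 .
\]
The guarantee follows as in Theorem~\ref{thm:main}.

The grid sizes are $t_1=\Ot(h/\epsilon)$ and $t_2=\Ot(1/\epsilon)$, with $t_2\le t_1$. Apart from $\Ot(m)$ time in total for the project lists, (\ref{eq:prune}) bounds the time per part by
\[
\Ot\bigl(\sqrt{t_1t_2}\,\min\{B,t_1\}\min\{B,t_2\}+\sqrt{t_1}\min\{B,t_1^{3/2}\}\bigr).
\]
This is $\Ot(B^2\sqrt h/\epsilon)$. It is also $\Ot(h^{3/2}/\epsilon^3+h^2/\epsilon^2)$, which gives the second bound when $h\le1/\epsilon$. When $h>1/\epsilon$, the second bound follows from Theorem~\ref{thm:main}. We run whichever algorithm has the smaller bound.\qed
\end{proof}

The first bound improves on NAPX by a factor of $h^{3/2}/\epsilon$, up to logarithms, for every budget.

Hickey et al.\ \cite{napx} also considered Yule--Harding trees \cite{harding} and caterpillars. A Yule--Harding tree grows from one leaf by repeatedly splitting a uniformly random leaf. Let $W_j$ be the sum of $2^{\text{depth}}$ over the leaves when there are $j$ of them. A split multiplies one term by $4$, so $\mathbb E(W_{j+1})=(1+3/j)\,\mathbb E(W_j)$ and $\mathbb E(W_n)=\binom{n+2}{3}$. By Markov's inequality, $h>5\log_2n$ has probability $O(n^{-2})$. Since $h<n$, it follows that $\mathbb E(h^{3/2})=O(\log^{3/2}n)$. Theorem~\ref{thm:height} thus gives expected time
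\[
\Ot\bigl(m+n\min\{B^2/\epsilon,\ 1/\epsilon^3\}\bigr).
\]

For NAP on a caterpillar, each segment in the proof of Theorem~\ref{thm:height} has one taxon and at most two plans. The time per part falls to $\Ot(B\sqrt{t_1})$, and the total is $\Ot(n^{3/2}B/\sqrt\epsilon)$. The bound for this case in \cite{napx} is $\Ot(n^2B/\epsilon)$.

\section{Conclusion}

The Noah's Ark Problem has a fully polynomial approximation scheme whose number of arithmetic operations is nearly linear in the number of taxa. This number is bounded independently of the budget, the height of the tree and the probabilities, which answers the algorithmic question of Hickey et al. Since the problem is NP-hard, a running time polynomial in the input length and $\log(1/\epsilon)$ is impossible unless $\mathrm P=\mathrm{NP}$. We do not claim that the exponent $7/2$ is optimal. In particular, we leave open whether the bound $\Ot(n/\epsilon^3)$, proved here for NAP on binary trees of polylogarithmic height, holds on all trees.

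\begin{thebibliography}{99}

\bibitem{top} Alstrup, S., Holm, J., de Lichtenberg, K., Thorup, M.: Maintaining information in fully dynamic trees with top trees. ACM Trans. Algorithms 1 (2005)

\bibitem{billionnet} Billionnet, A.: Solution of the generalized Noah's Ark problem. Syst. Biol. 62 (2013)

\bibitem{bs} Bordewich, M., Semple, C.: Budgeted nature reserve selection with diversity feature loss and arbitrary split systems. J. Math. Biol. 64 (2012)

\bibitem{dy} Diakonikolas, I., Yannakakis, M.: Succinct approximate convex Pareto curves. In: Proc. SODA (2008)

\bibitem{dudley} Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)

\bibitem{faith} Faith, D.P.: Conservation evaluation and phylogenetic diversity. Biol. Conserv. 61 (1992)

\bibitem{harding} Harding, E.F.: The probabilities of rooted tree-shapes generated by random bifurcation. Adv. Appl. Probab. 3 (1971)

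\bibitem{hs} Hartmann, K., Steel, M.: Maximizing phylogenetic diversity in biodiversity conservation: greedy solutions to the Noah's Ark problem. Syst. Biol. 55 (2006)

\bibitem{herzel} Herzel, A., Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: One-exact approximate Pareto sets. arXiv:1908.10561

\bibitem{napl} Hickey, G., Blanchette, M., Carmi, P., Maheshwari, A., Zeh, N.: An approximation algorithm for the Noah's Ark problem with random feature loss. IEEE/ACM Trans. Comput. Biol. Bioinform. 8 (2011)

\bibitem{napx} Hickey, G., Carmi, P., Maheshwari, A., Zeh, N.: NAPX: a polynomial time approximation scheme for the Noah's Ark problem. In: Proc. WABI (2008). arXiv:0805.1661

\bibitem{ik} Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22 (1975)

\bibitem{iersel} van Iersel, L., Jones, M., Schestag, J., Scornavacca, C., Weller, M.: Maximizing network phylogenetic diversity. arXiv:2405.01091

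\bibitem{ks} Komusiewicz, C., Schestag, J.: A multivariate complexity analysis of the generalized Noah's Ark problem. Discrete Appl. Math. 382 (2026). arXiv:2307.03518

\bibitem{matsen} Matsen, F.A., Gallagher, A., McCoy, C.: Minimizing the average distance to a closest leaf in a phylogenetic tree. arXiv:1205.6867

\bibitem{mr} Miller, G.L., Reif, J.H.: Parallel tree contraction and its application. In: Proc. FOCS (1985)

\bibitem{pardi} Pardi, F.: Algorithms on Phylogenetic Trees. PhD thesis, University of Cambridge (2009)

\bibitem{pg05} Pardi, F., Goldman, N.: Species choice for comparative genomics: being greedy works. PLoS Genet. 1 (2005)

\bibitem{pg07} Pardi, F., Goldman, N.: Resource-aware taxon selection for maximizing phylogenetic diversity. Syst. Biol. 56 (2007)

\bibitem{rote} Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48 (1992)

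\bibitem{steel} Steel, M.: Phylogenetic diversity and the greedy algorithm. Syst. Biol. 54 (2005)

\bibitem{sviridenko} Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. 32 (2004)

\bibitem{weitzman} Weitzman, M.L.: The Noah's Ark problem. Econometrica 66 (1998)

\end{thebibliography}

\end{document}
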